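\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bps}{\boldsymbol{\psi}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\btx}{\widetilde{\mathbf{x}}}

\title{A Short Proof of Multi-View Kernel Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hidden process is often observed through many views, each of which distorts it
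and mixes it with its own interference. Salhov et al.\ stated that, as views are
added, the smallest local Mahalanobis distance between two samples tends to their
squared hidden distance, up to an error of fourth order. We give a short and
self-contained proof. The multivariate Taylor computation is replaced by the
trapezoidal rule and the parallelogram law, and the interference is handled by
one Gaussian increment. The convergence is almost sure, the error constant is
explicit, and pairwise independence of the interferences suffices.
\end{abstract}

\section{Introduction}

Kernel methods such as Diffusion Maps~\cite{CL} recover the geometry of a dataset
from distances between its points. When the data is a non-linear function of
hidden parameters, the relevant distances are those between the parameters, and
these cannot be measured directly. Singer and Coifman~\cite{SC} showed that if
the parameters follow an It\^o process, then a Mahalanobis distance built from
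local covariances approximates the squared hidden distance to fourth order.
Salhov, Lindenbaum, Aizenbud, Silberschatz, Shkolnisky and Averbuch~\cite{S}
considered many views that are corrupted by independent interferences. Their main
result, \cite[Proposition~3.2]{S}, is that minimizing this distance over a
growing number of views removes the interference.

The result has a geometric ingredient and a probabilistic one. The geometric
ingredient is the single-view estimate. In~\cite{SC,S} it is obtained by
expanding the coordinates of the inverse map at both data points, squaring, and
averaging so that the third-order terms cancel. The resulting multi-index sums
are written out in~\cite[Eq.~(5.4)]{D}. Extensions to manifolds~\cite{M} and to
probability measures~\cite{W} also proceed by Taylor expansion.

The probabilistic ingredient is that each interference returns close to its
starting point with a probability that is bounded below. The argument for this
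in~\cite[Proposition~3.1]{S} treats the integrated drift as a constant, although
it depends on the Brownian increment to which it is added. The step can be
repaired by Girsanov's theorem, or by density bounds for diffusions with bounded
drift~\cite{QZ,BK}. We know of no other proof of the multi-view result.

The proof in this paper needs none of these computations or theorems. It consists
of three observations:
\begin{enumerate}
\item On a short final time interval the drift is negligible, so the last
Gaussian increment alone can bring the interference back.
\item The hidden displacement is the integral of a velocity, and the Mahalanobis
distance is the mean of the squared speeds at the two endpoints. One identity
compares them.
\item The error is bounded by the square of either of the two compared
quantities, and a bound of this form passes to infima.
\end{enumerate}
The third observation carries the view-dependent error through the minimum, a
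step that is left implicit in~\cite{S}. The idea of isolating a short final
interval is borrowed from Fournier and Printems~\cite{FP}, who used it to prove
the existence of densities. The trapezoidal error bound is classical. It is
applied to a Riemannian metric in~\cite[Section~3.6.1]{LV}, and symmetric
distance approximations are derived by integration along a segment in~\cite{Da}.

Section~\ref{sec:form} sets up the model, and Section~\ref{sec:proof} contains
the entire proof. Section~\ref{sec:reg}, which the proof does not use, compares
our hypotheses with those of~\cite{S}. Section~\ref{sec:concl} concludes.

\section{Problem Formulation}
\label{sec:form}

We write $\|\cdot\|$ for the Euclidean norm and for the operator norms that it
induces. The common process $\bth$ takes values in $\R^d$, and the interference
$\bps_l$ of view $l=1,2,\ldots$ takes values in $\R^{k_l}$, where
$k_l\le k_{\max}$. For each $l$, the pair $(\bth,\bps_l)$ is an It\^o process
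with identity diffusion matrix. In particular,
\begin{equation}
\label{eq:sde}
d\bps_l=\mathbf{a}_l\,dt+d\bw_l,\qquad \|\mathbf{a}_l\|\le b,
\end{equation}
where $\bw_l$ is a standard Brownian motion for a filtration to which $\bps_l$ is
adapted, and the bound $b$ on the drift is the same for all views. In~\cite{S}
each coordinate of the drift lies in $[0,a_{\max}]$, so
$b=a_{\max}\sqrt{k_{\max}}$ will do.

Fix two sampling times $t_j<t_i$ and let $T=t_i-t_j$. At time $t_i$, the $l$th
view records
\[
\btx_{i,l}=\bff_l(\bth_i,\bps_{i,l})\in\R^{m_l},\qquad
\bth_i=\bth[t_i],\quad \bps_{i,l}=\bps_l[t_i],
\]
and similarly at time $t_j$. The map $\bff_l$ is differentiable and
bi-Lipschitz. If $J_{i,l}$ is its Jacobian at $(\bth_i,\bps_{i,l})$, then the
local covariance of the view, which is its diffusion matrix in It\^o's formula,
is $C_{i,l}=J_{i,l}J_{i,l}^T$. The Mahalanobis distance in the $l$th view is
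\begin{equation}
\label{eq:mahal}
d_l=\tfrac12\,\bu_l^T\bigl(C_{i,l}^{-1}+C_{j,l}^{-1}\bigr)\bu_l,
\qquad \bu_l=\btx_{i,l}-\btx_{j,l}.
\end{equation}
As in~\cite[Proposition~3.2]{S}, the covariances are taken to be invertible.
Since the Jacobian of a bi-Lipschitz map is injective, this means that
$m_l=d+k_l$. The image of $\bff_l$ is then open and closed, so the inverse
$\bg_l=\bff_l^{-1}$ is defined on all of $\R^{m_l}$.

The proof in~\cite{S} expands $\bg_l$ to second order with a cubic remainder, and
does not track the dependence of the constants on $l$. We make this regularity
explicit.

\begin{assumption}
\label{as:reg}
There is a constant $L$ such that $\bff_l$, $\bg_l$, $D\bg_l$ and $D^2\bg_l$ are
$L$-Lipschitz for every $l$.
\end{assumption}

Section~\ref{sec:reg} shows that this follows from the expansion used in~\cite{S}
when its constants are uniform, gives the statement for non-uniform constants,
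and shows that the result is false for maps that are only assumed to be
differentiable and bi-Lipschitz.

\section{Multi-View Consensus for a Dynamical Process}
\label{sec:proof}

We first show that some view has nearly the same interference at both sampling
times.

\begin{proposition}
\label{prop:return}
If the interferences are pairwise independent, then
$\inf_l\|\bps_{i,l}-\bps_{j,l}\|=0$ almost surely.
\end{proposition}

\begin{proof}
Fix $\varepsilon>0$, choose $\tau\in(0,T]$ with $b\tau\le\varepsilon$, and let
\[
Y=\bps_l[t_i-\tau]-\bps_l[t_j],\qquad Z=\bw_l[t_i]-\bw_l[t_i-\tau].
\]
Then $Z\sim\mathcal N(0,\tau I_{k_l})$ is independent of $Y$, and
Eq.~\eqref{eq:sde} gives
\[
\|\bps_{i,l}-\bps_{j,l}\|\le\|Y+Z\|+\varepsilon,\qquad
E\|Y\|\le R:=bT+\sqrt{k_{\max}T}.
\]
By Markov's inequality, $P(\|Y\|\le 2R)\ge\frac12$. The function
$\by\mapsto P(\|\by+Z\|\le\varepsilon)$ is positive and continuous, and depends
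on $l$ only through $k_l\le k_{\max}$. On the ball $\|\by\|\le2R$ it is therefore
at least $2c$, for some $c>0$ independent of $l$. Conditioning on $Y$ yields
\[
P\bigl(\|\bps_{i,l}-\bps_{j,l}\|\le2\varepsilon\bigr)\ge c
\qquad\text{for every } l.
\]
Let $N$ count the views $l\le\zeta$ in which this event occurs. Pairwise
independence gives $\operatorname{Var}N\le EN$, so by Chebyshev's inequality
$P(N=0)\le 1/EN\le1/(c\zeta)$. Letting $\zeta\to\infty$, the event almost surely
occurs in some view. Apply this to $\varepsilon=1,\frac12,\frac13,\ldots$.
\end{proof}

Next we compare $d_l$ with the squared distance between all the hidden parameters
of the view,
\[
e_l=\|\bth_i-\bth_j\|^2+\|\bps_{i,l}-\bps_{j,l}\|^2 .
\]
This is the estimate of Singer and Coifman~\cite{SC}, with an explicit constant.

\begin{proposition}
\label{prop:single}
Under Assumption~\ref{as:reg}, $|d_l-e_l|\le L^2\|\bu_l\|^4$ for every $l$.
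\end{proposition}

\begin{proof}
Write $\bu=\bu_l$, and let $\bp(s)=\frac{d}{ds}\,\bg_l(\btx_{j,l}+s\bu)$. By the
chain rule, $\|\bp\|\le L\|\bu\|$, $\|\bp'\|\le L\|\bu\|^2$, and $\bp'$ is
$L\|\bu\|^3$-Lipschitz. Consider the integral of $\bp$ and its trapezoidal
approximation,
\[
\bh=\int_0^1\bp(s)\,ds=\bg_l(\btx_{i,l})-\bg_l(\btx_{j,l}),\qquad
\bq=\tfrac12\bigl(\bp(0)+\bp(1)\bigr).
\]
Integration by parts gives the usual error bound
\[
\|\bq-\bh\|
=\Bigl\|\int_0^1\bigl(s-\tfrac12\bigr)\bigl(\bp'(s)-\bp'(\tfrac12)\bigr)\,ds\Bigr\|
\le\tfrac1{12}L\|\bu\|^3 .
\]
Since $\bp(0)=J_{j,l}^{-1}\bu$ and $\bp(1)=J_{i,l}^{-1}\bu$, we have
$d_l=\frac12(\|\bp(0)\|^2+\|\bp(1)\|^2)$, while $e_l=\|\bh\|^2$. By the
parallelogram law,
\begin{equation}
\label{eq:identity}
d_l-e_l=(\bq-\bh)^T(\bq+\bh)+\tfrac14\|\bp(1)-\bp(0)\|^2 .
\end{equation}
Here $\|\bq+\bh\|\le2L\|\bu\|$ and $\|\bp(1)-\bp(0)\|\le L\|\bu\|^2$. Hence
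$|d_l-e_l|\le(\frac16+\frac14)L^2\|\bu\|^4$.
\end{proof}

The main result of~\cite{S} now follows by taking infima.

\begin{theorem}
\label{thm:main}
Suppose that Assumption~\ref{as:reg} holds and that the interferences are
pairwise independent. Then, almost surely,
\[
\lim_{\zeta\to\infty}\ \min_{1\le l\le\zeta}d_l=\|\bth_i-\bth_j\|^2+\phi,
\]
where, for every view $l$,
\begin{equation}
\label{eq:error}
|\phi|\le L^6\|\bth_i-\bth_j\|^4\le L^{10}\|\btx_{i,l}-\btx_{j,l}\|^4 .
\end{equation}
\end{theorem}

\begin{proof}
The limit is $d_*=\inf_l d_l$. By Proposition~\ref{prop:return},
$e_*=\inf_l e_l$ equals $\|\bth_i-\bth_j\|^2$ almost surely. Since $\bff_l$ is
$L$-Lipschitz, $\|\bu_l\|^2\le L^2e_l$. For the same reason the eigenvalues of
the covariances are at most $L^2$, so Eq.~\eqref{eq:mahal} gives
$\|\bu_l\|^2\le L^2d_l$. Proposition~\ref{prop:single} therefore implies
\[
d_l\le e_l+L^6e_l^2\qquad\text{and}\qquad e_l\le d_l+L^6d_l^2 .
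\]
The function $s\mapsto s+L^6s^2$ is continuous and increasing on $[0,\infty)$, so
both inequalities also hold for $d_*$ and $e_*$. Thus
$|d_*-e_*|\le L^6\min(d_*,e_*)^2\le L^6e_*^2$, which is the first bound in
Eq.~\eqref{eq:error}. The second holds because $\bg_l$ is $L$-Lipschitz.
\end{proof}

The error in~\cite{S} is written as $O(\|\btx_{i,l}-\btx_{j,l}\|^4)$ without
specifying the view $l$. Eq.~\eqref{eq:error} gives this bound for all views at
once.

\section{The Regularity Assumption}
\label{sec:reg}

\subsection{Views with uniform constants}

Suppose that all $\bff_l$ and $\bg_l$ are $L_0$-Lipschitz, and that the expansion
used in~\cite{S} holds with a single constant $B$. That is,
$\|\bg_l(\by)-P_{\bx}(\by)\|\le B\|\by-\bx\|^3$, where $P_{\bx}$ is the quadratic
Taylor polynomial of $\bg_l$ at $\bx$. We check that Assumption~\ref{as:reg}
follows. Let
\[
S=\bg_l(\by+\bv)-2\bg_l(\by)+\bg_l(\by-\bv),\qquad r=\|\bv\|.
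\]
The same second difference of $P_{\bx}$ equals $D^2\bg_l(\bx)[\bv,\bv]$. Hence
$S$ is within $2Br^3$ of $D^2\bg_l(\by)[\bv,\bv]$, and if $r=\|\bx-\by\|$, it is
within $18Br^3$ of $D^2\bg_l(\bx)[\bv,\bv]$. By polarization, $D^2\bg_l$ is
$20B$-Lipschitz. The first comparison with $r=1$ gives
$\|D^2\bg_l\|\le2L_0+2B$. So Assumption~\ref{as:reg} holds with $L=2L_0+20B$.

\subsection{Views with non-uniform constants}

Proposition~\ref{prop:return} does not involve the maps, and
Proposition~\ref{prop:single} uses only bounds for $\bg_l$ along the segment from
$\btx_{j,l}$ to $\btx_{i,l}$. Suppose that these bounds hold with a constant
$L_l$ that depends on the view. For each $\zeta$, choose the view $l'\le\zeta$
that minimizes $\min(d_l,e_l)$. Then
\[
\Bigl|\min_{l\le\zeta}d_l-\min_{l\le\zeta}e_l\Bigr|
\le|d_{l'}-e_{l'}|\le L_{l'}^2\|\btx_{i,l'}-\btx_{j,l'}\|^4,
\]
and $\min_{l\le\zeta}e_l\to\|\bth_i-\bth_j\|^2$ almost surely. This is the
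statement of~\cite{S} when the constant in its error term is allowed to depend on
the view.

\subsection{Bi-Lipschitz views without consensus: an example}

Let $\theta,\psi_1,\psi_2,\ldots$ be independent one-dimensional Brownian
motions, and let
\[
\bff_l(\theta,\psi)=\Bigl(\theta+\frac{\sin l\theta}{2l},\ \psi\Bigr).
\]
Each of these maps is smooth and $2$-bi-Lipschitz, and
\[
d_l=\tfrac12\bigl(\theta_i-\theta_j+O(1/l)\bigr)^2
\Bigl[\bigl(1+\tfrac12\cos l\theta_i\bigr)^{-2}
+\bigl(1+\tfrac12\cos l\theta_j\bigr)^{-2}\Bigr]+|\psi_{i,l}-\psi_{j,l}|^2 .
\]
Condition on $\theta_i$ and $\theta_j$. By Dirichlet's simultaneous approximation
theorem, there is a sequence $l\to\infty$ along which both cosines tend to $1$.
Applying Proposition~\ref{prop:return} to each tail of this sequence gives
$\inf_l d_l\le\frac49|\theta_i-\theta_j|^2$ almost surely. The error is therefore
of second order. Some control of the higher derivatives is needed in any proof of
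a fourth-order bound.

\section{Conclusions}
\label{sec:concl}

The multi-view consensus theorem follows from one conditioning, the identity in
Eq.~\eqref{eq:identity}, and the monotonicity of $s+L^6s^2$. The drift of the
interference enters only through its bound. It may therefore change sign, couple
the coordinates, depend on the past, and differ between views. The limiting error
is controlled by the fourth power of the hidden distance alone.

\end{document}
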